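# Recovering the cost of a covariance control problem from one optimal martingale, for generic terminal laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, De Meyer showed that the limit of martingales of maximal variation does not depend on the functional $V$ that measures the variation. In $\mathbb R^d$, Gensbittel showed that under five assumptions on $V$ the limits solve a covariance control problem, whose cost $r$ is an envelope of $V$. We ask how much of $r$ is visible in the solutions. Under the same assumptions, we prove that for each cost and a Baire-generic terminal law, the law of any one optimal martingale determines the cost up to a constant factor. In particular, two non-proportional costs have no common optimizer for an open dense set of terminal laws. We also show that a martingale optimal for all costs exists exactly when the terminal law is Gaussian or carried by a line. Finally, for a law not carried by a hyperplane, we determine when two Gaussian reference covariances produce the same Bass martingale.

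## 1. Introduction

This paper treats the inverse problem for the covariance control problems

$$\sup\ \mathbb E\Big[\int_0^1 r\Big(\frac{d}{dt}\langle X\rangle_t\Big)dt\Big].\tag{1}$$

The supremum is over continuous $\mathbb R^d$-valued martingales with absolutely continuous bracket whose terminal law is dominated by a given law $\mu$ in the convex order. In the market games of De Meyer [6] and Gensbittel [8], $\mu$ is the law of the liquidation value, the optimizers describe limit prices, and $r$ summarizes the trading mechanism.

For $d=1$, prices reveal nothing about the mechanism [6]. For $d\ge2$, it is shown in [8] that the limit problem depends on the mechanism only through $r$. This leaves open whether a larger part of De Meyer's invariance survives. Different costs could lead to the same prices, as they do when $\mu$ is Gaussian. We show that this is exceptional.

**The problem of maximal variation.** Let $\Delta^2$ be the set of laws on $\mathbb R^d$ with finite second moment, and $\Delta_0^2$ the subset of centered laws. Write $[\![\,\cdot\,]\!]$ for a law or a conditional law. For $V:\Delta^2_0\to\mathbb R$, put

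$$V_n(\mu)=\frac1{\sqrt n}\sup\ \mathbb E\sum_{k=1}^nV([\![L_k-L_{k-1}\mid L_1,\dots,L_{k-1}]\!]),$$

where $L$ ranges over martingales with $L_0$ constant and $[\![L_n]\!]\preceq\mu$. The case of the $L^1$-norm goes back to Mertens and Zamir [10].

**Assumptions on $V$.** For a positive semidefinite matrix $P\in S^d_+$, let $r(P)=\sup\{V(\nu):\nu\in\Delta_0^2,\ cov(\nu)=P\}$. We keep the hypotheses of [8].

- (A1) $V\ge0$, and every line through $0$ carries a centered law on which $V>0$.
- (A2) $V$ is Lipschitz for the Wasserstein distance $d_{W_p}$, for some $p\in[1,2)$.
- (A3) $V([\![\lambda Y]\!])=\lambda V([\![Y]\!])$ for $\lambda>0$.
- (A4) $V$ is concave under mixtures.
- (A5) $Y\mapsto r(cov(Y))$ is quasiconvex, equivalently convex, on $L^2$.

**Definition 1.1.** A *cost* is a function $r$ obtained in this way from some $V$ satisfying A1–A5.

To a cost, [8] associates a compact convex set $\Gamma\subset S^d_+$. Let $Q_\Gamma$ be the set of laws of continuous martingales $Z$ with $Z_0=0$ and $d\langle Z\rangle_t=Q_t\,dt$, $Q_t\in\Gamma$. By [8, Theorem 1.3], $V_n(\mu)$ converges to

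$$V^r_\infty(\mu)=\max\{\mathbb E\langle L,Z_1\rangle:\ [\![L]\!]=\mu,\ [\![Z]\!]\in Q_\Gamma\}.\tag2$$

An *optimal pair* for $(r,\mu)$ is a càdlàg martingale $(X,Z)$ with $[\![X_1]\!]\preceq\mu$, $[\![Z]\!]\in Q_\Gamma$ and $\mathbb E\langle X_1,Z_1\rangle=V^r_\infty(\mu)$. The laws of the components $X$ form the set $\mathcal P^r_\infty(\mu)$. It contains all Meyer–Zheng limit points of asymptotically optimal martingales for $V_n(\mu)$ [8, Theorem 1.4].

**Main results.** Let $\mathbb X$ be either $\Delta^2$ or the set of laws on a fixed compact convex set with nonempty interior. In both cases we use the complete metric $d_{W_2}$.

**Theorem 1.2.** *For every cost $r$ there is a dense $G_\delta$ set $\mathcal R_r\subset\mathbb X$ with the following property. Let $\mu\in\mathcal R_r$, and let $\tilde r$ be any cost such that $\mathcal P^r_\infty(\mu)\cap\mathcal P^{\tilde r}_\infty(\mu)\neq\emptyset$. Then for some $c>0$,*

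$$\tilde r\ge c\,r\ \text{ on }S^d_+,\qquad \tilde r=c\,r\ \text{ on matrices of rank one}.\tag3$$

*If $r$ is strictly concave, then $\tilde r=c\,r$ everywhere.*

This gives a reconstruction formula, valid without strict concavity. Let $\mathcal C(X)$ be the set of costs for which $X$ is optimal given its own terminal law. This set depends only on the law of $X$. Fix a vector $e\ne0$. For $\mu\in\mathcal R_r$ and every $X$ with law in $\mathcal P^r_\infty(\mu)$,

$$\frac{r(P)}{r(ee^T)}=\min_{\tilde r\in\mathcal C(X)}\frac{\tilde r(P)}{\tilde r(ee^T)},\qquad P\in S^d_+ .\tag4$$

The set $\mathcal R_r$ may depend on $r$, but it does not depend on $\tilde r$. We do not know whether strict concavity is needed in the last assertion of the theorem. It is not needed when two fixed costs are compared.

**Theorem 1.3.** *If two costs $r,\tilde r$ are not proportional, then the set of $\mu$ with $\mathcal P^r_\infty(\mu)\cap\mathcal P^{\tilde r}_\infty(\mu)=\emptyset$ is open and dense in $\mathbb X$.*

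Proportional costs have the same optimizers. Thus $r$, up to a factor, is a complete invariant of the map $\mu\mapsto\mathcal P_\infty^r(\mu)$. For $d=1$ all costs are proportional, which is De Meyer's invariance. The next result lists the laws for which that invariance persists.

**Theorem 1.4.** *For $\mu\in\Delta^2$, the following are equivalent.*

1. *Some martingale law belongs to $\mathcal P^r_\infty(\mu)$ for every cost $r$.*
2. *The two costs $Tr\sqrt P$ and $\sqrt{Tr\,P}$ have a common optimizer for $\mu$.*
3. *$\mu$ is Gaussian, possibly degenerate, or is carried by an affine line.*

*The whole set $\mathcal P^r_\infty(\mu)$ is independent of $r$ if and only if $\mu$ is carried by an affine line.*

For positive definite $Q$, the maximal covariance with $\mathcal N(0,Q)$ is a functional whose cost is

$$r_Q(P)=Tr\big((Q^{1/2}PQ^{1/2})^{1/2}\big).$$

This cost is strictly concave. Its only optimizer is the Bass martingale $X^Q_t=\mathbb E[\nabla f(Z_1)\mid Z_t]$, where $Z$ is a Brownian motion with covariance $Q$ and $\nabla f$ is the Brenier map [5] from $\mathcal N(0,Q)$ to $\mu$; see [2, 3]. For these costs the exceptional laws can be described exactly.

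**Theorem 1.5.** *Let $\mu\in\Delta^2$ not be carried by an affine hyperplane, let $Q,\tilde Q$ be positive definite, and let $f$ be as above. Then $X^Q$ and $X^{\tilde Q}$ have the same law if and only if there are a decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_m$ with projections $\pi_j$, convex functions $f_j$ on $E_j$, and numbers $\lambda_j>0$ such that*

$$f=\sum_jf_j\circ\pi_j,\qquad \tilde Q=AQA^T,\qquad A=\sum_j\lambda_j\pi_j .$$

The blocks $\pi_jZ_1$ need not be independent. So in suitable linear coordinates $\mu$ has a Gaussian vector copula in the sense of Fan and Henry [7], and its support is a product set. If the support is not a nontrivial product in any linear coordinates, as for a ball or the vertices of a simplex, then $X^Q$ determines $Q$ up to a factor.

The closest rigidity result we know is due to Backhoff, Loeper and Obłój [4, Section 7]. On the line, they show that only geometric Brownian motion is both an arithmetic and a geometric Bass martingale. That result compares two specific problems with explicit solutions. In Theorems 1.2 and 1.3 the costs are arbitrary, optimizers need not be unique, and the dual HJB equation may be degenerate.

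Our proof starts from a conservation law: the expected rate of gain of an optimal martingale is constant in time. Optimality conditions of this kind, obtained by changing time, appear in [1]. We apply the conservation law to dual potentials whose Hessian alternates between two values on thin slabs. These are the simple laminates of the calculus of variations [11]. Comparing the beginning and the end of the time interval gives a linear relation among three values of any cost that shares the optimizer. A laminate can be inserted near any terminal law, and the resulting relations force (3).

Section 2 collects properties of optimal martingales. Section 3 studies laminates, and Section 4 proves Theorems 1.2 and 1.3. Section 5 proves Theorems 1.4 and 1.5. Two routine proofs are placed in the appendix.

**Glossary of notations.**

- $S^d_{++}$ is the open cone of positive definite matrices, and $\mathbb M_d$ is the space of $d\times d$ matrices.
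- $g\sharp\zeta$ is the image of the law $\zeta$ under the map $g$.
- $\mathcal Z$ is the set of laws of $Z_1$ for $[\![Z]\!]\in Q_\Gamma$.
- Costs are compared in the norm $\|r\|=\sup\{|r(P)|:P\in S^d_+,\ Tr\,P=1\}$.
- Unless stated otherwise, $\Gamma$ and $\mathcal Z$ refer to the cost called $r$.

## 2. Properties of optimal martingales.

This section recalls what we use from [8], proves the conservation law, and studies the set of laws for which two costs share an optimizer.

### 2.1. Known results.

We use the following facts from [8].

- **(G1)** [Lemma 2.3] A cost is continuous, concave, nondecreasing and positive outside $0$, and $r(\lambda P)=\sqrt\lambda\,r(P)$. The set $\Gamma$ is a neighborhood of $0$ in $S^d_+$. For each $P$ there is $\sigma\in\mathbb M_d$ with $\sigma\sigma^T\in\Gamma$ and $Tr(\sqrt P\sigma^T)=r(P)$.
- **(G2)** [Lemmas 3.3, 3.6, 4.2] $Q_\Gamma$ is convex and compact, $V^r_\infty(\mu)$ equals (1), and $\mathcal P^r_\infty(\mu)\ne\emptyset$.
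- **(G3)** [Lemma 4.9] For a square-integrable martingale $(Y_1,Y_2)$ and $s\in[0,1]$,
$$V^r_\infty([\![Y_2]\!])\ge\sqrt s\,V^r_\infty([\![Y_1]\!])+\sqrt{1-s}\ \mathbb E\,V^r_\infty([\![Y_2\mid Y_1]\!]).$$
- **(G4)** [Lemma 4.10] $V^r_\infty$ is strictly increasing for the convex order.

By (G4), optimal martingales have terminal law exactly $\mu$. The set $\mathcal Z$ is compact and convex, and the Burkholder–Davis–Gundy inequality bounds its moments of every order. By (2), $V^r_\infty$ is therefore concave, translation invariant, homogeneous under dilations, and $d_{W_p}$-Lipschitz for every $p\in(1,2]$.

Jensen's inequality in (1) gives

$$V^r_\infty(\mu)\le r(cov(\mu)),\qquad V^r_\infty(\mathcal N(0,P))=r(P),\tag5$$

where equality is attained by Brownian motion. Testing (2) with jointly Gaussian variables, we get

$$Tr\,b\le r(P)\quad\text{whenever}\quad\begin{pmatrix}P&b\\ b^T&Q\end{pmatrix}\ge0\ \text{ and }\ Q\in\Gamma .\tag6$$

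Together with (G1) and the polar decomposition, this yields

$$r(MM^T)=\max\{Tr(M\sigma^T):\sigma\in\mathbb M_d,\ \sigma\sigma^T\in\Gamma\},\qquad M\in\mathbb M_d.\tag7$$

### 2.2. The conservation law.

Let $X$ be a square-integrable càdlàg martingale. Let $a_t$ be the density of the absolutely continuous part of its quadratic variation, and put

$$J_r(X)=\mathbb E\int_0^1r(a_t)\,dt .$$

This quantity is linear in $r$ and does not depend on the filtration. The following lemma is proved in the appendix.

**Lemma 2.1.** *We have $V^r_\infty(\mu)=\max\{J_r(X):[\![X_1]\!]\preceq\mu\}$, and $\mathcal P^r_\infty(\mu)$ is the set of laws of the maximizers.*

If $X$ is a martingale for a filtration $(\mathcal F_t)$ and $0<t<1$, write

$$\hat X^t_s=\frac{X_{t+s(1-t)}-X_t}{\sqrt{1-t}}\quad(0\le s\le1),\qquad\hat\mu_t=[\![\hat X^t_1\mid\mathcal F_t]\!].$$

**Lemma 2.2.** *Let $X$ be an $(\mathcal F_t)$-martingale with law in $\mathcal P^r_\infty(\mu)$, and let $0<t<1$. Almost surely, $[\![\hat X^t\mid\mathcal F_t]\!]\in\mathcal P^r_\infty(\hat\mu_t)$. Moreover,*

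$$\mathbb E\,V^r_\infty(\hat\mu_t)=\frac1{1-t}\,\mathbb E\int_t^1r(a_s)\,ds=V^r_\infty(\mu).\tag8$$

*Proof.* Put $\alpha=V^r_\infty([\![X_t]\!])$ and $\beta=\sqrt{1-t}\ \mathbb EV^r_\infty(\hat\mu_t)$. The conditional law of $\hat X^t$ is almost surely a martingale law [13, Theorem 1.2.10], and its covariance density at time $s$ is $a_{t+s(1-t)}$. Lemma 2.1, applied to this law and to $(X_{st})_{s\le1}$, gives

$$\mathbb E\Big[\int_t^1r(a_s)ds\,\Big|\,\mathcal F_t\Big]\le(1-t)V^r_\infty(\hat\mu_t),\qquad \mathbb E\int_0^tr(a_s)ds\le\sqrt t\,\alpha .\tag9$$

By concavity, $\mathbb EV^r_\infty([\![X_1\mid X_t]\!])\ge\mathbb EV^r_\infty([\![X_1\mid\mathcal F_t]\!])=\beta$. Optimizing over $s$ in (G3) then gives the last inequality in

$$V^r_\infty(\mu)\le\sqrt t\,\alpha+\sqrt{1-t}\,\beta\le\sqrt{\alpha^2+\beta^2}\le V^r_\infty(\mu).$$

So equality holds in (9), which proves conditional optimality. Equality in the Cauchy–Schwarz inequality gives $\beta=\sqrt{1-t}\,V^r_\infty(\mu)$, and (8) follows. □

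### 2.3. Laws with a common optimizer.

The proof of the next lemma is also in the appendix.

**Lemma 2.3.** *Positive linear combinations of costs are costs. For each cost $r$, the set $\mathcal A$ of costs $\tilde r$ with $r\le\tilde r\le2r$ is compact. The map $(r,\mu)\mapsto V^r_\infty(\mu)$ is continuous.*

Fix a cost $r$. For a set $\mathcal K$ of costs, let

$$\mathcal E(\mathcal K)=\{\mu\in\Delta^2:\ \mathcal P^r_\infty(\mu)\cap\mathcal P^{\tilde r}_\infty(\mu)\neq\emptyset\text{ for some }\tilde r\in\mathcal K\}.$$

An optimal pair $(X,Z)$ will always be equipped with the usual augmentation of the filtration it generates.

**Lemma 2.4.** *If $\mathcal K$ is compact, then $\mathcal E(\mathcal K)$ is closed and invariant under translations and positive dilations. For each $\mu\in\mathcal E(\mathcal K)$ there is an optimal pair for $(r,\mu)$ such that, for every $t\in(0,1)$, $\hat\mu_t\in\mathcal E(\mathcal K)$ almost surely.*

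*Proof.* By Lemma 2.1 and the existence of an optimizer for $r+\tilde r$, the costs $r$ and $\tilde r$ share an optimizer exactly when
$$V^{r+\tilde r}_\infty(\mu)=V^r_\infty(\mu)+V^{\tilde r}_\infty(\mu).$$
Closedness now follows from Lemma 2.3. The invariances are immediate.

For the last assertion, complete a common optimizer $X$ to an optimal pair for $(r,\mu)$. Then apply Lemma 2.2 to both costs in the filtration of this pair. □

## 3. Laminated potentials.

We first describe terminal laws through their dual potentials. We then compute what the conservation law says for a laminate (Proposition 3.4), and show how to insert a laminate near a given law (Proposition 3.5).

### 3.1. Calibrated laws.

A *potential* is a convex function $f:\mathbb R^d\to\mathbb R$ whose subgradients at $z$ are bounded by $C(1+|z|)$. A law $\zeta\in\mathcal Z$ is *$f$-optimal* if it maximizes $\int f\,d\zeta$ over $\mathcal Z$.

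The first two parts of the next lemma adapt [8, Lemma 4.5 and Proposition 4.12] to laws of unbounded support.

**Lemma 3.1.** *Let $\zeta$ be $f$-optimal.*

1. *The function $f$ is differentiable $\zeta$-almost everywhere. We say that $\mu=\nabla f\sharp\zeta$ is calibrated by $f$.*
2. *For every optimal pair $(X,Z)$ for $(r,\mu)$, the law of $Z_1$ is $f$-optimal and $X_1=\nabla f(Z_1)$.*
3. *For such a pair and $0<t<1$, put*
$$f_t(z)=\frac{f(Z_t+\sqrt{1-t}\,z)}{1-t},\qquad\hat\zeta_t=\Big[\!\!\Big[\frac{Z_1-Z_t}{\sqrt{1-t}}\ \Big|\ \mathcal F_t\Big]\!\!\Big].$$
*Almost surely, $\hat\zeta_t$ is $f_t$-optimal and $\hat\mu_t$ is a translate of $\nabla f_t\sharp\hat\zeta_t$.*

*Proof.* Let $Y$ have law $\zeta$, and let $L\in\partial f(Y)$ be any random variable. Then $L\in L^2$, and $f^*(L)=\langle L,Y\rangle-f(Y)$ is integrable. Fenchel's inequality gives

$$V^r_\infty([\![L]\!])\le\mathbb Ef^*(L)+\max_{\zeta'\in\mathcal Z}\int f\,d\zeta'=\mathbb E\langle L,Y\rangle\le V^r_\infty([\![L]\!]).\tag{10}$$

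Suppose part 1 fails. Take two measurable selections of $\partial f(Y)$ that differ with positive probability. Let $L$ be one of them, chosen by an independent fair coin, and let $\bar L$ be their average. By (10), $V^r_\infty([\![L]\!])=V^r_\infty([\![\bar L]\!])$. But $[\![\bar L]\!]\preceq[\![L]\!]$ and the second moments differ, contradicting (G4).

For part 2, an optimal pair attains the first inequality in (10). Hence $[\![Z_1]\!]$ is $f$-optimal and $X_1\in\partial f(Z_1)$. Now use part 1.

For part 3, $\hat\zeta_t\in\mathcal Z$ almost surely. If it failed to be $f_t$-optimal with positive probability, we could replace the continuation of $Z$ after time $t$ by a measurably chosen optimal one. The new law would lie in $Q_\Gamma$ and have a larger value of $\mathbb Ef(Z_1)$, contradicting part 2. The assertion about $\hat\mu_t$ follows from $X_1=\nabla f(Z_1)$. □

Adding an affine function to $f$, or multiplying $f$ by a positive number, does not change the $f$-optimal laws. These operations translate or dilate the calibrated laws.

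**Lemma 3.2.** *Let potentials $f_k$ with a common growth constant converge pointwise to $f$. Let $\zeta_k$ be $f_k$-optimal and converge weakly to $\zeta$. Then $\zeta$ is $f$-optimal, and $\nabla f_k\sharp\zeta_k\to\nabla f\sharp\zeta$ for $d_{W_2}$.*

*Proof.* The convergence of $f_k$ is locally uniform, and $\mathcal Z$ has bounded fourth moments. So the inequality $\int f_k\,d\zeta_k\ge\int f_k\,d\zeta'$ passes to the limit for each $\zeta'\in\mathcal Z$. Thus $\zeta$ is $f$-optimal, and $f$ is differentiable $\zeta$-almost everywhere.

Realize the convergence $\zeta_k\to\zeta$ by variables $Y_k\to Y$ almost surely. Then $\nabla f_k(Y_k)\to\nabla f(Y)$ almost surely by [12, Theorem 24.5]. The moment bound gives convergence in $L^2$. □

### 3.2. Quadratic potentials and laminates.

For a symmetric matrix $S$, let $\rho(S)=\max_{Q\in\Gamma}Tr(SQ)$. The subdifferential $\partial\rho(S)$ is the set of maximizers. We have

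$$r(SQS)=\rho(S)\qquad\text{for }S\in S^d_{++},\ Q\in\partial\rho(S).\tag{11}$$

Indeed, $Tr(S\sqrt Q\sigma^T)\le Tr(SQ)^{1/2}\,Tr(S\sigma\sigma^T)^{1/2}\le\rho(S)$ when $\sigma\sigma^T\in\Gamma$. Equality holds at $\sigma=\sqrt Q$, so (7) applies.

Call $S\in S^d_{++}$ *regular* if $\partial\rho(S)$ is a single point $Q(S)$, and then put $\Sigma(S)=S\,Q(S)\,S$. Almost every $S\in S^d_{++}$ is regular, and $Q$ is continuous on the regular set [12, Theorem 25.5].

Let $q_S(z)=\frac12\langle Sz,z\rangle$. For $[\![Z]\!]\in Q_\Gamma$ we have $\mathbb Eq_S(Z_1)=\frac12\mathbb E\int_0^1Tr(SQ_t)\,dt$. Lévy's characterization of Brownian motion therefore gives the following fact.

$$\text{For regular }S,\text{ the only }q_S\text{-optimal law is }\mathcal N(0,Q(S)),\text{ and it calibrates }\mathcal N(0,\Sigma(S)).\tag{12}$$

**Definition 3.3.** A *regular triple* $T$ consists of three regular matrices

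$$S_0,\qquad S_\lambda=S_0+\lambda\eta\eta^T,\qquad S_1=S_0+\eta\eta^T,$$

with $\eta\ne0$ and $0<\lambda<1$. Write $\Sigma_i=\Sigma(S_i)$ for $i=0,\lambda,1$. For a cost $\tilde r$, set

$$D_T(\tilde r)=\det\begin{pmatrix}1&1&1\\ r(\Sigma_0)&r(\Sigma_\lambda)&r(\Sigma_1)\\ \tilde r(\Sigma_0)&\tilde r(\Sigma_\lambda)&\tilde r(\Sigma_1)\end{pmatrix}.$$

Let $w$ be a $1$-periodic $C^1$ function with $w''=1-\lambda$ on $(0,\lambda)$ and $w''=-\lambda$ on $(\lambda,1)$. The *laminates* of $T$ are

$$h_{\delta,\theta}(z)=q_{S_\lambda}(z)+\delta^2w\big(\theta+\langle\eta,z\rangle/\delta\big),\qquad0<\delta\le1,\quad\theta\in\mathbb R/\mathbb Z.$$

The Hessian of a laminate alternates between $S_1$ and $S_0$ on parallel slabs. The laminates of $T$ are potentials with a common growth constant $C_0$, and they converge to $q_{S_\lambda}$ as $\delta\to0$.

**Proposition 3.4.** *Let $\nu$ be calibrated by a laminate $h$ of $T$, and suppose $\mathcal P^r_\infty(\nu)\cap\mathcal P^{\tilde r}_\infty(\nu)\ne\emptyset$. Then the point $(V^r_\infty(\nu),V^{\tilde r}_\infty(\nu))$ lies on the segment joining $(r(\Sigma_0),\tilde r(\Sigma_0))$ to $(r(\Sigma_1),\tilde r(\Sigma_1))$.*

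*Proof.* Complete a common optimizer $X$ to an optimal pair $(X,Z)$ for $(r,\nu)$. Partition $\mathbb R^d$ into the open slabs where the Hessian is $S_1$ and the closed slabs between them. Let $\Omega_1$ be the event that $Z_1$ lies in one of the open slabs.

Fix a sequence of times $t\uparrow1$. We claim that almost surely, up to translations and for $d_{W_2}$,

$$\hat\mu_t\to\mathcal N(0,\Sigma_1)\ \text{ on }\Omega_1,\qquad\hat\mu_t\to\mathcal N(0,\Sigma_0)\ \text{ on }\Omega_1^c.\tag{13}$$

On $\Omega_1$, $Z_t$ converges to an interior point of a slab with Hessian $S_1$. After subtraction of its tangent at $0$, the potential $h_t$ of Lemma 3.1 converges to $q_{S_1}$. Its Hessian is bounded uniformly in $t$. The claim follows from Lemma 3.2, the compactness of $\mathcal Z$, and (12).

The event $\Omega_1^c$ needs a different argument, because $Z_1$ might charge the interfaces. Fix one of the countably many closed slabs $F$, and work on $\{Z_1\in F\}$. Let $q$ be the quadratic polynomial, with Hessian $S_0$, that agrees with $h$ on $F$. The function $h-q$ is convex and vanishes on a set with nonempty interior. It is therefore nonnegative, and its gradient vanishes on $F$. Up to an affine function,

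$$h_t=q_{S_0}+e_t,\qquad e_t(z)=\frac{(h-q)(Z_t+\sqrt{1-t}\,z)}{1-t}\ge0 .$$

The gradient of $e_t$ is $|\eta|^2$-Lipschitz. Both $e_t$ and $\nabla e_t$ vanish on $F_t=(F-Z_t)/\sqrt{1-t}$.

Since $Z$ is continuous, $Z_1$ is $\mathcal F_{1-}$-measurable. Martingale convergence gives $\hat\zeta_t(F_t)=\mathbb P(Z_1\in F\mid\mathcal F_t)\to1$. By tightness of $\mathcal Z$, the sets $F_t$ eventually meet a fixed ball. Thus $e_t+|\nabla e_t|^2\le C(1+|z|^2)\mathbf 1_{F_t^c}$, and the bound on fourth moments gives

$$\int(e_t+|\nabla e_t|^2)\,d\hat\zeta_t\to0.\tag{14}$$

Since $e_t\ge0$ and $\hat\zeta_t$ is $h_t$-optimal,

$$\int q_{S_0}\,d\hat\zeta_t\ \ge\ \max_{\zeta\in\mathcal Z}\int q_{S_0}\,d\zeta-\int e_t\,d\hat\zeta_t .$$

Every limit point of $\hat\zeta_t$ is therefore $q_{S_0}$-optimal. By (12) and (14), the image of $\hat\zeta_t$ under $z\mapsto S_0z+\nabla e_t(z)$ converges to $\mathcal N(0,\Sigma_0)$. This proves (13).

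The variances of $\hat\mu_t$ are uniformly bounded, since $\nabla h$ is Lipschitz. Apply (8) to each of the two costs and let $t\uparrow1$. With $p=\mathbb P(\Omega_1)$, dominated convergence and (5) give

$$V^r_\infty(\nu)=p\,r(\Sigma_1)+(1-p)\,r(\Sigma_0),\qquad V^{\tilde r}_\infty(\nu)=p\,\tilde r(\Sigma_1)+(1-p)\,\tilde r(\Sigma_0).\qquad\square$$

### 3.3. Inserting a laminate.

For a finitely supported law $\mu_0$ and $\varepsilon>0$, let $U(\mu_0,\varepsilon)$ be the set of laws of $Y+\xi$, where $[\![Y]\!]=\mu_0$ and $|\xi|\le\varepsilon$. No independence is required. Every nonempty open subset of $\mathbb X$ contains a set of this form.

**Proposition 3.5.** *Let $\mathcal K$ be a compact set of costs such that $\mathcal E(\mathcal K)$ contains some $U(\mu_0,\varepsilon)$. Then for every regular triple and every $\delta\in(0,1]$, the set $\mathcal E(\mathcal K)$ contains a law calibrated by $h_{\delta,\theta}$ for some $\theta$.*

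*Proof.* Write $\mu_0=\sum_{i=1}^mp_i\delta_{y_i}$, with distinct $y_i$ and positive $p_i$.

*Step 1: perturbing $\mu_0$.* Choose $R$ with $R^2>\max_{Q\in\Gamma}Tr\,Q$. Every law in $\mathcal Z$ charges the open ball $B(0,R)$. Put $\Lambda=C_0(1+R)$ and

$$g_k(z)=\frac\varepsilon\Lambda\ \inf_{z'}\big\{h_{\delta/k,0}(z')+\Lambda|z-z'|\big\}.$$

This function is convex and $\varepsilon$-Lipschitz. It equals $(\varepsilon/\Lambda)h_{\delta/k,0}$ on $B(0,R)$.

For $c\in\mathbb R^m$, let

$$\Phi_k(c)=\max\ \mathbb E\big[\langle y_I,Y\rangle+c_I+g_k(Y)\big].$$

The maximum is over the compact convex set of joint laws of $(I,Y)$ with $I\in\{1,\dots,m\}$ and $[\![Y]\!]\in\mathcal Z$. The function $\Phi_k$ is convex, and its subgradients at $c$ are the laws of $I$ under the maximizers.

The function $\Phi_k(c)-\langle p,c\rangle$ is unchanged when a constant is added to all the $c_i$. If $\max_ic_i=0$, the choice $Y=0$ shows that it is at least $g_k(0)+\sum_ip_i|c_i|$. It therefore has minimizers $c^k$ that are bounded uniformly in $k$. Since $p\in\partial\Phi_k(c^k)$, some maximizer for $c^k$ has $[\![I]\!]=p$. Define

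$$f_k(z)=\max_i\big(\langle y_i,z\rangle+c_i^k\big)+g_k(z).$$

For that maximizer, $[\![Y]\!]$ is $f_k$-optimal and $I$ attains the maximum in $f_k(Y)$. Hence $|\nabla f_k(Y)-y_I|\le\varepsilon$. So $f_k$ calibrates a law $\mu_k\in U(\mu_0,\varepsilon)\subset\mathcal E(\mathcal K)$.

*Step 2: avoiding the kinks.* Let $(X^k,Z^k)$ be the optimal pair for $(r,\mu_k)$ given by Lemma 2.4. By Lemma 3.1, $[\![Z^k_1]\!]$ is $f_k$-optimal. Pass to a subsequence along which $c^k\to c$, $g_k\to g$ locally uniformly, and $[\![Z^k_1]\!]\to\zeta$.

By Lemmas 3.2 and 3.1, the function $\max_i(\langle y_i,\cdot\rangle+c_i)+g$ is differentiable $\zeta$-almost everywhere. At a point of differentiability both convex summands are differentiable, so the maximizing index is unique. Choose such a point $z_*$ in $B(0,R)\cap\operatorname{supp}\zeta$. There is $b>0$ such that, for large $k$, the function $f_k-(\varepsilon/\Lambda)h_{\delta/k,0}$ is affine on $B(z_*,2b)$.

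*Step 3: magnifying.* Put $t_k=1-k^{-2}$. Since $\mathbb E|Z^k_1-Z^k_{t_k}|^2\le R^2k^{-2}$, the laws of $Z^k_{t_k}$ also converge to $\zeta$. For large $k$, the event $\{Z^k_{t_k}\in B(z_*,b)\}$ thus has positive probability.

Choose an outcome in this event at which the almost sure conclusions of Lemmas 2.4 and 3.1 hold at time $t_k$. Let $z_k$ and $\zeta_k$ be the corresponding values of $Z^k_{t_k}$ and $\hat\zeta_{t_k}$. Put $\theta_k=k\langle\eta,z_k\rangle/\delta$ modulo $1$. There is an affine function $\ell_k$ such that

$$\tilde h_k(z):=\frac{\Lambda k^2}{\varepsilon}f_k(z_k+z/k)-\ell_k(z)\quad\text{equals}\quad h_{\delta,\theta_k}(z)\quad\text{for }|z|\le bk .$$

The law $\zeta_k$ is $\tilde h_k$-optimal. The law $\nabla\tilde h_k\sharp\zeta_k$ is obtained from $\hat\mu_{t_k}$ by a dilation and a translation, so it belongs to $\mathcal E(\mathcal K)$.

The $f_k$ are uniformly Lipschitz. Hence every subgradient of $\tilde h_k$ is within $Ck$ of $\nabla\tilde h_k(0)$, and $Ck\le C|z|/b$ when $|z|\ge bk$. The potentials $\tilde h_k$ therefore have a common growth constant.

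Along a further subsequence, $\theta_k\to\theta$ and $\zeta_k$ converges. Then $\tilde h_k\to h_{\delta,\theta}$. Lemma 3.2 and the closedness of $\mathcal E(\mathcal K)$ finish the proof. □

## 4. Identification of the cost.

We show that for generic $\mu$ a common optimizer forces all the determinants $D_T$ to vanish. We then solve the resulting functional equation.

### 4.1. The category argument.

**Proposition 4.1.** *There is a dense $G_\delta$ set $\mathcal R_r\subset\mathbb X$ with the following property. If $\mu\in\mathcal R_r$ and $\mathcal P^r_\infty(\mu)\cap\mathcal P^{\tilde r}_\infty(\mu)\ne\emptyset$ for a cost $\tilde r$, then $D_T(\tilde r)=0$ for every regular triple $T$.*

*Proof.* For a regular triple $T$ and an integer $m\ge1$, the set
$$\mathcal K_{T,m}=\{\tilde r\in\mathcal A:|D_T(\tilde r)|\ge1/m\}$$
is compact. We claim that the closed set $\mathcal E(\mathcal K_{T,m})\cap\mathbb X$ has empty interior in $\mathbb X$.

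Otherwise, Proposition 3.5 provides laws $\nu_j$ calibrated by laminates $h_{1/j,\theta_j}$ of $T$, and costs $\tilde r_j\in\mathcal K_{T,m}$ that share an optimizer with $r$ for $\nu_j$. By Lemma 3.2 and (12), $\nu_j\to\mathcal N(0,\Sigma_\lambda)$. Along a subsequence, $\tilde r_j\to\tilde r\in\mathcal K_{T,m}$. Lemma 2.3 and (5) give

$$\big(V^r_\infty(\nu_j),V^{\tilde r_j}_\infty(\nu_j)\big)\to\big(r(\Sigma_\lambda),\tilde r(\Sigma_\lambda)\big).$$

By Proposition 3.4, the three points $(r(\Sigma_i),\tilde r(\Sigma_i))$ are collinear. So $D_T(\tilde r)=0$, a contradiction.

Choose a countable dense subset $\mathcal T$ of the set of regular triples, and put

$$\mathcal R_r=\mathbb X\setminus\bigcup_{T\in\mathcal T,\ m\ge1}\mathcal E(\mathcal K_{T,m}).$$

This is a dense $G_\delta$ set by Baire's theorem.

Let $\mu\in\mathcal R_r$, and let $X$ be optimal for both $r$ and $\tilde r$. Then $X$ is optimal for $r+s\tilde r$, which belongs to $\mathcal A$ for small $s>0$. Hence $sD_T(\tilde r)=D_T(r+s\tilde r)=0$ for $T\in\mathcal T$. Continuity of $\Sigma$ on the regular set extends this to all regular triples. □

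### 4.2. The functional equation.

**Proposition 4.2.** *Let $\tilde r$ be a cost with $D_T(\tilde r)=0$ for every regular triple. Then (3) holds for some $c>0$. If $r$ is strictly concave, then $\tilde r=c\,r$.*

*Proof.* For regular $S$ and $\eta\neq0$, put

$$\psi(S)=\tilde r(\Sigma(S)),\qquad\kappa(\eta)=\frac{\tilde r(\eta\eta^T)}{r(\eta\eta^T)}.$$

The function $\psi$ is locally bounded, continuous on the regular set, and homogeneous of degree one. By (11), $r(\Sigma(S))=\rho(S)$. Write $\partial_\eta$ for the distributional derivative on $S^d_{++}$ in the direction $\eta\eta^T$.

*Step 1: for every $\eta\ne0$,*

$$\partial_\eta\psi=\kappa(\eta)\,\partial_\eta\rho .\tag{15}$$

By Fubini's theorem, on almost every line parallel to $\eta\eta^T$, almost every positive definite point is regular. On such a line take regular points $S$, $S'=S+s\eta\eta^T$ and $S''=S+\tau\eta\eta^T$, with $0<s<\tau$. They form a regular triple.

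Let $\tau\to\infty$ through regular points. Then $\langle Q(S'')\eta,\eta\rangle\to\rho(\eta\eta^T)>0$, and so

$$\tau^{-2}\Sigma(S'')\to\rho(\eta\eta^T)\,\eta\eta^T.$$

Divide the equation $D_T(\tilde r)=0$ by $\tau$ and pass to the limit. This gives
$$\psi(S')-\psi(S)=\kappa(\eta)\big(\rho(S')-\rho(S)\big).$$
Thus $\psi-\kappa(\eta)\rho$ is almost everywhere constant on almost every such line, which proves (15).

*Step 2: $\kappa$ is constant.* Distributional derivatives commute, so (15) gives

$$(\kappa(\eta)-\kappa(\xi))\,\partial_\eta\partial_\xi\rho=0\qquad\text{for all }\eta,\xi\ne0.$$

Suppose that the continuous function $\kappa$ is not constant. Then $\partial_\eta\partial_\xi\rho=0$ for $(\eta,\xi)$ in a product of two nonempty open sets. As $\eta$ ranges over a nonempty open set, the matrices $\eta\eta^T$ span the symmetric matrices. So the Hessian of $\rho$ vanishes on $S^d_{++}$, and $\rho(S)=Tr(SQ_0)$ there.

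The matrix $Q_0$ is positive definite because $\Gamma$ is a neighborhood of $0$. Every $S\in S^d_{++}$ is now regular, and $\psi(S)=\tilde r(SQ_0S)$. By (15) and homogeneity, $\psi$ is linear.

Apply (7) to the cost $\tilde r$ at $M=Q_0^{1/2}$, and write a maximizer as $\sigma=AQ_0^{1/2}$. For every $S\in S^d_{++}$ and every orthogonal matrix $O$,

$$Tr(SQ_0^{1/2}O\sigma^T)\le\psi(S).\tag{16}$$

For $O=I$, the two sides are linear in $S$ and agree at the interior point $S=I$. They therefore agree for all $S$.

It follows that $O=I$ maximizes the left side of (16) for every $S$. Hence $\sigma^TSQ_0^{1/2}=Q_0^{1/2}A^TSQ_0^{1/2}$ is symmetric, that is, $A^TS=SA$ for all $S\in S^d_{++}$. So $A$ is symmetric and commutes with all symmetric matrices, which means $A=cI$. Then $\psi=c\rho$, and (15) gives $\kappa\equiv c$. This is a contradiction.

*Step 3: conclusion.* Let $c>0$ be the constant value of $\kappa$. This is the equality in (3). By (15), $\psi-c\rho$ is constant almost everywhere, and hence on the regular set. By homogeneity the constant is zero.

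Let $P\in S^d_{++}$. The function $\rho(S)+Tr(PS^{-1})$ tends to infinity at the boundary of $S^d_{++}$ and at infinity. At a minimizer $S$ we have $S^{-1}PS^{-1}\in\partial\rho(S)$. Thus $P=SQS$ with $Q\in\partial\rho(S)$, and $r(P)=\rho(S)$ by (11).

By [12, Theorem 25.6], $Q$ is a convex combination of matrices $Q_i$, each of which is a limit of $Q(S')$ along regular points $S'\to S$. Passing to the limit in $\psi=c\rho$ gives $\tilde r(SQ_iS)=c\rho(S)$. Concavity of $\tilde r$ yields
$$\tilde r(P)\ge c\rho(S)=c\,r(P).$$

Finally, by (11), $r$ is constant on the convex set $S\,\partial\rho(S)\,S$. If $r$ is strictly concave, this set is a point. Then $S$ is regular and $\tilde r(P)=\psi(S)=c\,r(P)$. Both conclusions extend to $S^d_+$ by continuity. □

*Proof of Theorem 1.2.* Combine Propositions 4.1 and 4.2. □

*Proof of Theorem 1.3.* The set in question is open by Lemma 2.4. Suppose that some $\mu\in\mathcal R_r\cap\mathcal R_{\tilde r}$ has a common optimizer $X$. Formula (4), applied to each cost, gives $r/r(ee^T)=\tilde r/\tilde r(ee^T)$, which was excluded. So the set contains $\mathcal R_r\cap\mathcal R_{\tilde r}$, which is dense. □

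## 5. The exceptional laws.

When one of the costs is $r_Q$, the conservation law becomes a case of equality in Jensen's inequality. We use this to prove Theorems 1.4 and 1.5.

### 5.1. Bass martingales.

Let $Q\in S^d_{++}$. The function $r_Q$ is a cost by [8, Section 1 and Lemma 2.1]. It satisfies $r_Q(MM^T)=\|Q^{1/2}M\|_*$, where $\|\cdot\|_*$ is the sum of the singular values.

We recall why its optimizer is unique. Taking $M$ of rank one in (7) shows that every element of $\Gamma$ is at most $Q$. Taking $M=I$ then shows that $Q\in\Gamma$. Given an optimal pair, add $\int(Q-Q_t)^{1/2}dW_t$ to $Z$, with $W$ an independent Brownian motion. The new pair is still optimal, and its second component is a Brownian motion with covariance $Q$. Brenier's theorem forces $X_1=\nabla f(Z_1)$. Hence $\mathcal P^{r_Q}_\infty(\mu)=\{[\![X^Q]\!]\}$.

For $0<t<1$, put

$$u(t,z)=\mathbb Ef(z+Z_{1-t}),\qquad S(t,z)=\nabla^2u(t,z).$$

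The function $u$ is smooth, and $dX^Q_t=S_t\,dZ_t$ with $S_t=S(t,Z_t)$. The Hermite expansion of $\nabla f(Z_1)\in L^2$ shows that $(S_t)_{0<t<1}$ is a square-integrable martingale, continuous in $L^2$. It also shows that $S_t$ converges in $L^2$ to its mean $\bar S$ as $t\downarrow0$.

**Lemma 5.1.** *Suppose that $X^Q$ is optimal for a cost $\tilde r$. Let $\sigma$ satisfy $Tr(M\sigma^T)\le\tilde r(MM^T)$ for all $M\in\mathbb M_d$, with equality at $M=\bar SQ^{1/2}$. Then equality holds at $M=S(t,z)Q^{1/2}$ for all $(t,z)\in(0,1)\times\mathbb R^d$.*

*Proof.* By (8), the continuous function $t\mapsto\mathbb E\,\tilde r(S_tQS_t)$ is constant. Letting $t\downarrow0$ gives

$$\mathbb E\,\tilde r(S_tQS_t)=\tilde r(\bar SQ\bar S)=\mathbb E\,Tr(S_tQ^{1/2}\sigma^T).$$

So equality holds almost surely at $M=S_tQ^{1/2}$. The law of $Z_t$ has full support and $S(t,\cdot)$ is continuous, which proves the claim. □

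### 5.2. Proofs of the classification results.

The function $\sqrt{Tr\,P}$ is the cost of $V(\nu)=\int|x|\,d\nu$. The upper bound is the Cauchy–Schwarz inequality. If $P=\sum_i\lambda_iv_iv_i^T$ with orthonormal $v_i$, the bound is attained by $\sum_i\pm\sqrt{\lambda_i}\,v_i$ with independent fair signs.

*Proof of Theorem 1.4.* Clearly 1 implies 2.

Assume 2, and apply Lemma 5.1 with $Q=I$ and $\tilde r=\sqrt{Tr}$. If $\bar S=0$, then $S\equiv0$ and $\mu$ is a Dirac mass. Otherwise take $\sigma=\bar S/|\bar S|$, with the Frobenius norm. Equality in the Cauchy–Schwarz inequality gives $S(t,z)=\phi(t,z)\bar S$ for a scalar function $\phi$.

If $\bar S$ has rank one, then $X^I$ moves along a line, and this line carries $\mu$. If its rank is at least two, choose orthonormal coordinates in which $\bar S$ is diagonal. For each $k$ there is $i\neq k$ with $\bar S_{ii}>0$, and

$$\bar S_{ii}\,\partial_k\phi=\partial_k\partial_i\partial_iu=\partial_i(\phi\,\bar S_{ik})=0.$$

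So $\nabla u(t,\cdot)$ is affine and $X^I_t$ is Gaussian. Letting $t\uparrow1$ shows that $\mu$ is Gaussian. Thus 2 implies 3.

Assume 3. If $\mu$ is Gaussian, a Brownian motion is optimal for every cost by (5). If $\mu$ is carried by a line with direction $y$, every admissible martingale stays on that line. Then $a_t=\alpha_t\,yy^T$ and
$$J_r(X)=r(yy^T)\,\mathbb E\int_0^1\sqrt{\alpha_t}\,dt,$$
so the set of maximizers does not depend on $r$. Thus 3 implies 1.

For the last assertion, it remains to consider a Gaussian law whose covariance $P=\sum_i\lambda_iv_iv_i^T$ has rank at least two. Use the deterministic covariance densities $(Tr\,P)\,v_iv_i^T$ one after another, on intervals of length $\lambda_i/Tr\,P$. This martingale has terminal law $\mu$ and is optimal for $\sqrt{Tr}$ by (5). It is not a Brownian motion with constant covariance, so it is not optimal for $r_I$. □

*Proof of Theorem 1.5.* Every $S(t,z)$ is positive definite. Indeed, if $\langle S(t,z)v,v\rangle=0$, positivity of the heat kernel shows that the nonnegative measure $\partial_v^2f$ vanishes. By convexity $\langle\nabla f,v\rangle$ is then constant. Since $\mu$ is not carried by a hyperplane, $v=0$.

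Suppose that $X^Q$ is optimal for $r_{\tilde Q}$. By the polar decomposition, Lemma 5.1 applies with $\sigma=\tilde Q^{1/2}O$ for some orthogonal $O$. Put $A=\sigma Q^{-1/2}$, so that $AQA^T=\tilde Q$.

For $M=S(t,z)Q^{1/2}$, the lemma gives $Tr(\sigma^TM)=\|\sigma^TM\|_*$. Hence the invertible matrix $\sigma^TM=Q^{1/2}A^TS(t,z)Q^{1/2}$ is symmetric and positive definite. Equivalently,

$$A^TS(t,z)=S(t,z)A\in S^d_{++}\qquad\text{for all }(t,z).$$

Thus $A$ is self-adjoint and positive for each scalar product $\langle S(t,z)\,\cdot,\cdot\rangle$. It is diagonalizable with positive eigenvalues $\lambda_j$, and its eigenspaces $E_j$ are orthogonal for all these scalar products.

The mixed second derivatives of $u(t,\cdot)$ between different $E_j$ therefore vanish. This gives
$$u(t,z)-u(t,0)=\sum_j\big(u(t,\pi_jz)-u(t,0)\big).$$
Letting $t\uparrow1$ yields the required decomposition of $f$.

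Conversely, given such a decomposition, put $\tilde f(z)=\sum_j\lambda_jf_j(\pi_jz/\lambda_j)$. This function is convex, and $\nabla\tilde f(Az)=\nabla f(z)$ almost everywhere. The process $AZ$ is a Brownian motion with covariance $\tilde Q$. So $\nabla\tilde f$ is the Brenier map from $\mathcal N(0,\tilde Q)$ to $\mu$, and

$$X^Q_t=\mathbb E[\nabla\tilde f(AZ_1)\mid AZ_t]$$

has the law of $X^{\tilde Q}$. □

## 6. Appendix

*Proof of Lemma 2.1.* It suffices to show that $J_r(X)$ is the maximum of $\mathbb E\langle X_1,Z_1\rangle$ over joint martingales $(X,Z)$ with the given law of $X$ and with $[\![Z]\!]\in Q_\Gamma$.

Let $X^c$ be the continuous martingale part of $X$. Since $Z$ is continuous and $Z_0=0$, we have $\mathbb E\langle X_1,Z_1\rangle=\mathbb E\,Tr\langle X^c,Z\rangle_1$. By the Kunita–Watanabe inequality, this bracket has a density $b_t$. For almost every $t$, the block matrix with diagonal blocks $a_t,Q_t$ and off-diagonal block $b_t$ is positive semidefinite. By (6), $\mathbb E\langle X_1,Z_1\rangle\le J_r(X)$.

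For the converse, let $D$ be the predictable set where the density of $dt$ with respect to $dt+d\,Tr\langle X^c\rangle_t$ is positive. Its complement is Lebesgue-null, and $\int\mathbf 1_D\,dX^c$ has bracket $\int a_t\,dt$. On an extension of the space, this martingale equals $\int\sqrt{a_t}\,dW_t$ for a Brownian motion $W$ [9, Theorem 3.4.2].

Choose $\sigma(P)$ measurably as in (G1), and put $Z=\int\sigma(a_t)\,dW_t$. Its law lies in $Q_\Gamma$. The bracket $\langle X^c,Z\rangle$ is absolutely continuous, hence carried by $D$. Therefore
$$\mathbb E\langle X_1,Z_1\rangle=\mathbb E\int_0^1Tr\big(\sqrt{a_t}\,\sigma(a_t)^T\big)dt=J_r(X).\qquad\square$$

*Proof of Lemma 2.3.* If $r,\tilde r$ are costs and $\alpha,\beta>0$, the functional $\alpha V^r_\infty+\beta V^{\tilde r}_\infty$ satisfies A1–A4 by Section 2.1. By (5), its envelope is $\alpha r+\beta\tilde r$. Assumption A5 holds because convexity on $L^2$ is preserved by sums.

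For every admissible martingale, $\mathbb E\int_0^1\sqrt{Tr\,a_t}\,dt\le(Tr\,cov(\mu))^{1/2}$. Lemma 2.1 then gives

$$|V^r_\infty(\mu)-V^{\tilde r}_\infty(\mu)|\le\|r-\tilde r\|\,(Tr\,cov(\mu))^{1/2}.\tag{17}$$

Together with the Lipschitz property in $\mu$, this proves joint continuity.

Let $r_k\in\mathcal A$. By (7), the functions $M\mapsto r_k(MM^T)$ are norms bounded by $2\|r\|\,|M|$. A subsequence of $(r_k)$ therefore converges to a function $r_\infty$ with $r\le r_\infty\le2r$.

Taking $M=\sigma$ in (7) shows that the associated sets $\Gamma_k$ are uniformly bounded. So the functionals $V^{r_k}_\infty$ are uniformly $d_{W_{3/2}}$-Lipschitz. By (17) they converge pointwise along the subsequence to a functional $V\ge V^r_\infty$, which satisfies A1–A4. Passing to the limit in (5) shows that the envelope of $V$ is $r_\infty$. Convexity on $L^2$ also passes to the limit, so A5 holds. Hence $r_\infty\in\mathcal A$. □
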